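# Uniform t-Plausibility: Generalizing Independent Words at Nearly Minimum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text can be sanitized by replacing its $m$ sensitive words with more general ones until at least $t$ originals are plausible. Anandan et al. measured the result by an entropy cost with a weight $\alpha\in[0,1]$. They came within $\sigma^2$ of the minimum cost when words are independent, each generalization step adds about $\sigma$ bits, and each word can reach $(\log t)/m$ bits.

Under these assumptions, with steps of any size up to $\sigma$, we reduce the error to at most $\sigma^2/m$ in nearly the same time. We then reduce it to $(\epsilon\sqrt{1-\alpha}+\epsilon^2)\sigma^2$ in time linear in $1/\epsilon$ and polynomial in the input. For every $\alpha<1$ we obtain a fully polynomial $(1+\epsilon)$-approximation on all feasible instances with independent words. The privacy threshold is always met without relaxation. With word counts given in binary, exact minimization is NP-hard for every rational $\alpha$, and for $\alpha=1$ no finite ratio is achievable in polynomial time unless P = NP.

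**Keywords.** Privacy, Text Anonymization, Approximation Schemes

## 1 Introduction

A clinical note can identify a patient without naming anyone. "A Fresno cellist takes lithium" may describe a single person. Deleting the three informative words makes the note useless, while "a California musician takes medication" keeps some of its content and fits many originals. Each word has a path of increasingly general replacements in a hypernym tree, and a sanitizer must decide how far to climb each path.

Anandan, Clifton, Jiang, Murugesan, Pastrana-Camacho and Si [1] formalized this decision as the *uniform t-PAT* problem. The sanitized text $\bar d=(\bar w_1,\dots,\bar w_m)$ must have entropy $H(\bar d)\ge\log t$. Subject to this, it should minimize

$$\mathcal C=\frac{\alpha}{m^2}\big(H(\bar d)-\log t\big)^2+\frac{1-\alpha}{m}\sum_{i=1}^m\Big(H(\bar w_i)-\frac{\log t}{m}\Big)^2. \tag{1}$$

Their main guarantee [1, Theorem 2] is that the algorithm LUB_Search has cost at most $\mathcal C^*+\sigma^2$. Here $\mathcal C^*$ is the minimum cost and $2^\sigma$ is the growth rate of the trees. This error does not shrink with the length of the text, and we will see that it exceeds $\mathcal C^*$ itself once $m\ge2$. Our goal is to determine how closely the minimum can be approached in polynomial time.

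### 1.1 Problem Overview

As in [1], words are independent throughout. Let $h$ bound the number of options for a word, and put $\beta=\sqrt{1-\alpha}$. We prove the following.

1. **Additive error.** Suppose that steps add at most $\sigma$ bits and every word can reach $(\log t)/m$ bits. Then error $\big(\frac{1-\alpha}{m}+\frac{\alpha}{m^2}\big)\sigma^2$ is attainable in $O(m\log^2 2h)$ operations, against $O(m\log h)$ for the error $\sigma^2$ of [1] (Theorem 2). Error $(\beta\epsilon+\epsilon^2)\sigma^2$ is attainable in $\mathrm{poly}(m,h)/\epsilon$ operations (Theorem 3a).
2. **Relative error.** For $\alpha<1$, cost $(1+\epsilon)\mathcal C^*$ is attainable on every feasible instance. For fixed $\alpha$ this takes $\tilde O(mh+m\sqrt h\,\epsilon^{-3/2})$ operations (Theorem 3b).
3. **Limits.** With counts in binary, the error cannot be removed in polynomial time, nor can item 2 be extended to $\alpha=1$, unless P = NP. A smaller exponent of $1/\epsilon$ in item 1 would solve Subset Sum with $n$ items and target $T$ in time $\mathrm{poly}(n,\log T)\,T^{1-\Omega(1)}$ (Theorem 1).

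All our algorithms are deterministic. Section 2 discusses earlier work. Section 3 fixes notation and proves the hardness results. Section 4 presents and analyzes the algorithms, and Section 5 concludes.

## 2 Related Work

The t-plausibility model appeared in [2] and was developed in [1]. The hardness theorem of [1] concerns minimizing the number of plausible texts, which corresponds to $\alpha=1$. It does not cover costs that reward uniformity. Later models such as C-sanitization [3] use different privacy requirements. We know of no later improvement of the $\sigma^2$ bound.

For $\alpha=0$, uniform t-PAT is a minimum-cost multiple-choice knapsack problem. Classical scaling in the style of Lawler [4] gives a $(1+\epsilon)$-approximation in $\tilde O(m^2h/\epsilon)$ time. Bringmann, Fischer and Nakos [5, Theorem 13], building on Chan [6], obtain $\tilde O(mh+m/\epsilon^2)$. The existence of a scheme at $\alpha=0$ is therefore known. Up to logarithms, Theorem 3b extends both bounds to every fixed $\alpha<1$, and it improves on both when $h\ll1/\epsilon\ll m^2h$. Schemes specialized to 0–1 knapsack [7, 8] can be faster in that setting.

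For $\alpha>0$ the cost is not separable, and more entropy helps feasibility while raising the penalty. The usual dominance rule for knapsack then fails. Related nonlinear problems with approximation schemes include knapsack with a convex price on weight [9] and the positive half-product problem [10]. Both have 0–1 variables, and their errors are relative to objectives other than (1).

We borrow several techniques. Our first algorithm adapts the multiplier search for the multiple-choice knapsack relaxation [11, 12], using weighted medians as in [13]. Merging trimmed lists along a tree, separately for each scale of cost, follows [5, 6]. Keeping the smallest and largest sum in an interval comes from the Subset Sum scheme of [14]. What we add is a trimming rule that respects the threshold and the quadratic penalty together, and a construction showing that its dependence on $\alpha$ and $\epsilon$ is optimal up to logarithms.

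## 3 Uniform t-Plausibility Text Sanitization

### 3.1 Basic Notations and Terminologies

Logarithms are binary, and $t\ge1$. Independence gives $H(\bar d)=\sum_iH(\bar w_i)$. The *volume* of a term is the number of base words below it. If these are equally likely, its entropy is the logarithm of its volume. Our hard instances have this form, with volumes and $t$ in binary as in the reduction of [1]. Our algorithms accept arbitrary entropies.

- The *deviation* of an option $\bar w_i$ is $H(\bar w_i)-(\log t)/m$.
- $Y_i$ is the sorted set of deviations available to word $i$, with $|Y_i|\le h$. The unchanged word has entropy zero, so $\min Y_i\le0$.
- A *choice* is a vector $y\in Y_1\times\dots\times Y_m$. A *partial choice* specifies only some coordinates.
- $S(y)=\sum y_i$ and $Q(y)=\sum y_i^2$, summed over the specified coordinates.
- $\gamma=\beta^2m$ and $F(y)=\alpha S(y)^2+\gamma Q(y)$. Thus $\mathcal C(y)=F(y)/m^2$ and $\alpha+\gamma\ge1$.

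The running times of our algorithms count arithmetic operations, including comparisons and floors. Section 4.3 treats bit complexity.

### 3.2 Approximate Sanitization on Text

**Definition 1 (Uniform t-PAT).** A choice $y$ is *feasible* if $S(y)\ge0$. The problem is to find a feasible choice of minimum cost $\mathcal C^*$.

**Definition 2 (Growth bound).** An instance has *growth bound* $\sigma>0$ if, for every $i$, consecutive elements of $Y_i$ differ by at most $\sigma$ and $\max Y_i\ge0$.

The last condition is also needed by the first phase of LUB_Search.

**Definition 3 (Accuracy).** Given a growth bound $\sigma$, a choice is *$\epsilon$-accurate* if it is feasible and costs at most $\mathcal C^*+(\beta\epsilon+\epsilon^2)\sigma^2$.

### 3.3 Hardness of Uniform t-PAT

**Theorem 1.** Let $\alpha\in[0,1]$ be rational.

(a) For every fixed $\alpha$, uniform t-PAT is NP-hard under Turing reductions, even with growth bound 2.

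(b) For $\alpha=1$ and unrestricted trees, no polynomial-time algorithm has a finite approximation ratio unless P = NP.

(c) Let $\alpha$ be fixed, or any polynomial-time computable function of $\epsilon$, and let $0<\nu<1$. Suppose that $\epsilon$-accurate choices for growth bound 2 can be found in time $\epsilon^{-(1-\nu)}$ times a polynomial in the input length. Then Subset Sum with $n$ positive integers and target $T$ is solvable in time $\mathrm{poly}(n,\log T)\,T^{1-\nu}$.

(d) Let $n\ge1$ and $\epsilon=2^{-n-22}(n+1)^{-7}$. There are a threshold, $n$ words and a family of possible last words, all with growth bound 2, with the following property. Any list of partial choices on the $n$ words that contains, for each last word, a member extending to an $\epsilon$-accurate choice has size at least $2^n-1=\Omega\big(1/(\epsilon\log^7(1/\epsilon))\big)$.

We know of no Subset Sum algorithm as fast as the one in (c). It would contradict the Strong Exponential Time Hypothesis [15], but a refutation of even the Exponential Time Hypothesis has recently been reported (see [16]). We therefore claim only the reduction. Part (d) is unconditional.

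The proof rests on the following lemma. Its idea is to split each integer in two. The penalty on $S$ checks the high part, while the threshold and $Q$ check the low part from opposite sides.

**Lemma 1.** Let $c_1,\dots,c_n\in\{1,\dots,U\}$, $m=n+1$ and $\epsilon=1/(2^{22}m^7U)$. In polynomial time one can construct a threshold and $n$ words and then, given $T\in\{1,\dots,U\}$, at most $n^2$ candidates for the last word. Each resulting instance has growth bound 2. If some subset of the $c_i$ sums to $T$, then one of the instances has this property: in every $\epsilon$-accurate choice, the set $I$ of words $i\le n$ generalized to their roots satisfies $\sum_{i\in I}c_i=T$.

*Proof. Step 1: splitting the integers.* Put

$$A=\min\{U,\lceil1/\beta\rceil\},\qquad B=\lceil U/A\rceil,\qquad M=2nA,\qquad \kappa=\frac1{64mn^3},$$

where $A=U$ if $\beta=0$. Then $\beta A\le2$ and $U\le AB\le2U$. Let $a_i=M+\lfloor c_i/B\rfloor$ and $b_i=c_i\bmod B$, and write $a(I)$, $b(I)$ for their sums over $I$.

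There is one candidate for each pair $(k,j)$ with $1\le k\le n$ and $0\le j\le\min\{n-1,\lfloor T/B\rfloor\}$. For this pair put

$$a^*=kM+\lfloor T/B\rfloor-j,\qquad b^*=(T\bmod B)+jB.$$

Say that $I$ *matches* if $a(I)=a^*$ and $b(I)=b^*$. A set with sum $T$ matches when $k$ is its size and $j$ is its carry. Conversely, since $nA<M$, a matching set has size $k$ and hence sum $T$. For every $I$ we have $|b(I)-b^*|<nB$.

*Step 2: an instance over the reals.* Define

$$z_i=\frac1M\Big(a_i+\frac{b_i}{4nB}\Big),\qquad z^*=\frac1M\Big(a^*+\frac{b^*}{4nB}\Big),$$

$$u_i^\pm=\frac12\Big(1+\frac{\kappa b_i}{Bz_i}\pm z_i\Big),\qquad u_m=-z^*-\sum_{i\le n}u_i^-.$$

Then $z_i,u_i^+\in[1,2]$, $|u_i^-|\le\frac12$ and $|u_m|\le2m$. Associate with $I$ the vector that uses $u_i^+$ for $i\in I$, $u_i^-$ for the other $i\le n$, and $u_m$ last. We have $u_i^+-u_i^-=z_i$ and $(u_i^+)^2-(u_i^-)^2=z_i+\kappa b_i/B$. Hence this vector has

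$$S=\frac1M\Big(a(I)-a^*+\frac{b(I)-b^*}{4nB}\Big),\qquad Q=Q_0+S+\kappa\,\frac{b(I)-b^*}{B},$$

where $Q_0$ does not depend on $I$. A matching set has $S=0$ and $F=\gamma Q_0$. If $S<0$, then $S\le-1/(4nBM)\le-1/(16n^2U)$.

Let $G=\beta/U+1/U^2$. We claim that a nonmatching set with $S\ge0$ satisfies

$$F-\gamma Q_0\ge G/(256n^3). \tag{2}$$

There are two cases.

- Suppose $a(I)=a^*$ and $b(I)>b^*$. Then $B\ge2$, so $A=\lceil1/\beta\rceil<U$. This gives $\beta>1/U$ and $B\le2\beta U$. Thus $F-\gamma Q_0\ge\gamma\kappa/B\ge\beta/(128n^3U)\ge G/(256n^3)$.
- Suppose $a(I)>a^*$. Then $S\ge3/(4M)$, so $\alpha S^2+\gamma S\ge1/(2M^2)$. Also $\gamma\kappa n=\beta^2/(64n^2)\le1/(4M^2)$. Since $G\le3/A^2$, we get $F-\gamma Q_0\ge1/(4M^2)\ge G/(48n^2)$.

*Step 3: integer volumes.* Put $\lambda=1/(32m)$, $K=\lceil\log(4/\epsilon^2)\rceil$ and $t=2^{Km}$. For each value $u$ above, compute an integer $v(u)\in[2^{K+\lambda u},2^{K+\lambda u}+2]$. Its deviation lies in $[\lambda u,\lambda u+\epsilon^2]$. Give the words these paths of volumes:

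$$1,2,4,\dots,2^{K-1},v(u_i^-),v(u_i^+)\quad(i\le n),$$

$$1,2,4,\dots,2^{K-1},v(u_m),3\cdot2^{K-1}\quad(i=m).$$

Any increasing integer sequence starting at 1 is the volume sequence of a path in some tree. The growth bound is 2, and only the last path depends on $T$, $k$ and $j$.

Call a choice *regular* if it uses only volumes $v(\cdot)$. In any choice, the absolute deviations of such volumes total at most $\lambda(4m-2)+m\epsilon^2\le\frac18$. So regular choices have $F\le(\alpha+\gamma)/64$.

A choice using a volume at most $2^{K-1}$ has $S\le-1+\log\frac32+\frac18<0$. Every other irregular choice uses $3\cdot2^{K-1}$, so it has $S\ge0.45$, $Q\ge0.34$ and $F\ge(\alpha+\gamma)/5$. Its cost exceeds that of every regular choice by more than $1/(6m^2)$. This is more than $4\eta$, where $\eta=\beta\epsilon+\epsilon^2$.

Regular choices are the vectors of Step 2, scaled by $\lambda$ and rounded upward. Rounding does not change feasibility, because $m\epsilon^2<\lambda/(16n^2U)$. It changes $\mathcal C$ by at most $\epsilon^2$, because all coordinates lie in $[-\frac18,\frac18]$. By (2), a feasible nonmatching choice costs more than a matching one by at least

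$$\frac{\lambda^2G}{256n^3m^2}-2\epsilon^2\ \ge\ \frac{G}{2^{18}m^7}-2\eta\ \ge\ 14\eta.$$

The permitted error is $4\eta$. So if a matching set exists, every $\epsilon$-accurate choice is regular and matches. □

*Proof of Theorem 1.* For (a) and (c), take a Subset Sum instance, discard the items above $T$, and apply Lemma 1 with $U=T$. Solve each resulting instance and test whether the set $I$ returned has sum $T$. This decides Subset Sum, which is NP-complete [17], and $1/\epsilon=O(n^7T)$.

Part (b) follows from the reduction of [1]. Given a Subset Product instance with integers $c_i$ and target $t$, give word $i$ the volumes $1$ and $c_i$. For $\alpha=1$, cost zero is attainable exactly when some subset has product $t$. Deciding this is NP-complete [17].

For (d), apply Lemma 1 with $c_i=2^{i-1}$ and $U=2^n$. The targets $1,\dots,2^n-1$ force pairwise different sets $I$. □

## 4 The Upper Bound Revisited

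For $\alpha<1$, a better analysis of LUB_Search cannot give an error that vanishes with $m$.

**Example 1.** Let $8\mid m$ and $t=2^m$. Half of the words have volumes $1,16$, so $Y_i=\{-1,3\}$. The others have volumes $1,2,4$, so $Y_i=\{-1,0,1\}$. The growth bound is 4. Choosing $-1$ for the first half and $1$ for the second costs $1-\alpha$.

LUB_Search starts from the least nonnegative deviations, $3$ and $0$. Its top-down strategy only lowers words, so feasibility forces it to leave at least $m/8$ words at $3$. Its multi-step strategy also leaves that many if allowed at most $3m/8$ moves. Either way $Q\ge3m/2$, and the error is at least $(1-\alpha)\sigma^2/32$. □

### 4.1 Search for a Common Level

We aim all words at one deviation $\theta$ and round each to its nearest option. Let $y_i^-(\theta)\le y_i^+(\theta)$ be the smallest and largest elements of $Y_i$ nearest to $\theta$. They differ only when $\theta$ is the midpoint of two consecutive elements. Put

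$$S^\pm(\theta)=\sum_iy_i^\pm(\theta),\qquad \varphi^\pm(\theta)=\min\{S^\pm(\theta),\ \alpha S^\pm(\theta)+\gamma\theta\}.$$

**Algorithm 1** Level_Search

**Require:** an instance with growth bound $\sigma$

1. Find $\theta\in[-\sigma/2,\sigma/2]$ with $\varphi^-(\theta)\le0\le\varphi^+(\theta)$.
2. Find $x_0\in[S^-(\theta),S^+(\theta)]$ with $\min\{x_0,\alpha x_0+\gamma\theta\}=0$.
3. Set $g=y^-(\theta)$. While $S(g)<x_0$, raise one more coordinate from $y_i^-(\theta)$ to a larger value $y_i^+(\theta)$.
4. Return $g$, or the choice $g'$ preceding the last raise if it exists, is feasible and is cheaper.

**Theorem 2 (Upper bound on Level_Search).** On an instance with growth bound $\sigma$, Level_Search uses $O(m\log^22h)$ operations and returns a feasible $y$ with

$$\mathcal C(y)-\mathcal C^*\le\Big(\frac{1-\alpha}{m}+\frac{\alpha}{m^2}\Big)\sigma^2,\qquad \mathcal C(y)\le\Big(\frac{1-\alpha}{4}+\frac1{m^2}\Big)\sigma^2.$$

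If all consecutive deviations differ by exactly $\sigma$, then $y$ is optimal.

The last case is the idealized tree used in the proof of [1, Theorem 2]. The coefficient $(1-\alpha)/4$ cannot be lowered, as $Y_i=\{-\sigma/2,\sigma/2\}$ shows. We first check that the algorithm is well defined. All running times are proved in Section 4.3.

**Lemma 2.** The numbers $\theta$ and $x_0$ exist, and $|y_i^\pm(\theta)-\theta|\le\sigma/2$ whenever $|\theta|\le\sigma/2$.

*Proof.* If $\theta$ lies between the extremes of $Y_i$, the distance bound follows from the bound on steps. Otherwise the nearest element lies between $0$ and $\theta$, and the bound holds again.

Put $l=-\sigma/2$ and $r=\sigma/2$. By the distance bound, $\varphi^-(l)\le0\le\varphi^+(r)$. Unless an endpoint satisfies step 1, we have $\varphi^+(l)<0<\varphi^-(r)$. Any point of $(l,r)$ either satisfies step 1 or can replace an endpoint while keeping these strict inequalities. Test midpoints of consecutive options until one succeeds or none remains in $(l,r)$.

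In the latter case, both $S^\pm$ equal the constant $s=S^+(l)=S^-(r)$ on $(l,r)$. The continuous function $\min\{s,\alpha s+\gamma\theta\}$ changes sign there, and its zero satisfies step 1. Finally, $x_0$ exists by continuity in $x$. □

*Proof of Theorem 2.* Let $P(x)=\alpha x^2+2\gamma\theta x$. Expanding squares gives, for every choice $y$,

$$F(y)=P(S(y))+\gamma\sum_i(y_i-\theta)^2-\gamma m\theta^2. \tag{3}$$

Both $g$ and $g'$ minimize the middle term. Put $\mu=\alpha x_0+\gamma\theta$. Step 2 gives $x_0\ge0$, $\mu\ge0$ and $\mu x_0=0$. In particular, $\mu\le\gamma\sigma/2$. Moreover,

$$P(x)-P(x_0)=\alpha(x-x_0)^2+2\mu(x-x_0), \tag{4}$$

so $x_0$ minimizes $P$ on $[0,\infty)$. Step 3 ensures $x_0\le S(g)<x_0+\sigma$. Thus $g$ is feasible, and

$$F(g)-m^2\mathcal C^*\le P(S(g))-P(x_0)\le(\alpha+\gamma)\sigma^2.$$

Dividing by $m^2$ proves the first bound.

For the second bound, suppose first that $x_0=0$. The mean minimizes the sum of squared distances, so

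$$F(g)=S(g)^2+\gamma\sum_i\Big(g_i-\frac{S(g)}m\Big)^2\le\sigma^2+\gamma\sum_i(g_i-\theta)^2\le\sigma^2+\frac{\gamma m\sigma^2}4.$$

If $x_0>0$, then $\mu=0$ and $P(x_0)\le P(0)=0$. Now (4) gives $P(S(g))\le\sigma^2$, and (3) gives the same bound on $F(g)$.

Finally, let all steps equal $\sigma$. If $S(g)=x_0$, then $g$ is optimal. Otherwise $g'$ exists and $S(g')=S(g)-\sigma<x_0$. Any two sums differ by a multiple of $\sigma$. So a feasible $y$ has either $S(y)\ge S(g)$ or $0\le S(y)\le S(g')$. By (3) and the convexity of $P$, the first case gives $F(y)\ge F(g)$. In the second, $g'$ is feasible and $F(y)\ge F(g')$. □

### 4.2 Search with a Trimming Strategy

For arbitrary accuracy, we build lists of partial choices and keep only a few representatives of each list. A representative with less entropy is safe when the full text has entropy to spare. One with more entropy is cheap when the text is near the threshold, where the penalty is flat. We keep one of each kind.

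The parameter $V>0$ below bounds the mean squared deviation of good choices. Write $q(p)=\gamma Q(p)$.

**Algorithm 2** Trim$(\mathcal L,\delta)$

**Require:** a list $\mathcal L$ of partial choices on the same words, and $0<\delta\le1$

1. Discard every $p$ with $Q(p)>mV$.
2. Assign to each remaining $p$ the least $W=2^j\sqrt{mV}$, with integer $j\ge0$, such that $W^2\ge mQ(p)$. Put $w=(\beta+\delta)W$ and $\tau=\delta wW$.
3. For each value of $\big(W,\lfloor S(p)/w\rfloor,\lfloor q(p)/\tau\rfloor\big)$, mark one member with the smallest $S(p)$.
4. For each value of $\big(W,\lfloor S(p)/w\rfloor,\lfloor(q(p)+3wS(p))/\tau\rfloor\big)$, mark one member with the largest $S(p)$.
5. Return the marked members.

**Algorithm 3** Merge_Search$(V,\epsilon)$

**Require:** $V>0$ and $0<\epsilon\le1$

1. Put $\ell=\min\{m,\lceil(h\epsilon)^{-1/2}\rceil\}$, $\delta_1=\epsilon/(10\ell)$ and $\delta_2=\epsilon/(10(1+\lceil\log m\rceil))$.
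2. Split the words into $\lceil m/\ell\rceil$ blocks of at most $\ell$ words. Give each block a list containing the empty partial choice.
3. For $r=1,\dots,\ell$: in each block with an $r$th word, extend every member of the list by every option of that word, and trim with $\delta_1$.
4. Trim every list with $\delta_2$.
5. While several lists remain, pair them, leaving at most one unpaired. Replace each pair by the list of all concatenations, trimmed with $\delta_2$.
6. Return the cheapest feasible member of the final list, if there is one.

Define

$$\mathcal R(E)=mh+mE\min\{mh,\sqrt{hE},E\},\qquad \Lambda=\min\{h^2,\ 1+(\beta m)^{-2}\},$$

with $\Lambda=h^2$ if $\beta=0$. For fixed $\alpha<1$ we have $\Lambda=O(1)$.

**Theorem 3 (Approximation schemes).** Let $0<\epsilon\le1$.

(a) For every $\alpha\in[0,1]$ and every instance with growth bound $\sigma$, a feasible $y$ with

$$\mathcal C(y)-\mathcal C^*\le\big(\epsilon\sqrt{1-\alpha}+\epsilon^2\big)\sigma^2$$

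can be found in $\tilde O(\mathcal R(\Lambda/\epsilon))$ operations.

(b) For every $\alpha<1$ and every feasible instance, a feasible $y$ with $\mathcal C(y)\le(1+\epsilon)\mathcal C^*$ can be found in $\tilde O\big(\mathcal R(1/(\beta\epsilon))\big)$ operations.

Here $\tilde O$ hides powers of $\log 2mh$ and, in (b), a factor $\log(2/\beta)$. The proof needs one lemma for each algorithm.

**Lemma 3.** Trim returns $O(\delta^{-1}\log2m)$ members. Let $y$ be a feasible choice whose restriction $p$ belongs to $\mathcal L$ and has $Q(p)\le mV$. Then $p$ can be replaced by a returned member so that the resulting choice $y'$ is feasible and

$$F(y')\le F(y)+(\beta\delta+\delta^2)\big(mV+4mQ(p)\big).$$

*Proof.* There are $O(\log2m)$ values of $W$. Fix one. Its members have $0\le q(p)\le\beta^2W^2\le w^2$, and $|S(p)|\le W$ by Cauchy–Schwarz. Hence $\lfloor S(p)/w\rfloor$ takes at most $2W/w+2\le6/(\beta+\delta)$ values.

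For each such value, both $q(p)$ and $q(p)+3wS(p)$ range over intervals of length at most $4w^2$. The third index therefore takes at most $4w^2/\tau+2\le6(\beta+\delta)/\delta$ values. In total, at most $72/\delta$ members are marked for each $W$.

Now let $x=S(y)\ge0$. For a replacement $p'$ put $\Delta=S(p')-S(p)$. Then

$$F(y')-F(y)=q(p')-q(p)+\alpha\Delta(2x+\Delta). \tag{5}$$

- If $x\ge w$, take the representative of $p$ from step 3. Then $-w<\Delta\le0$, so $y'$ is feasible. The last term of (5) is nonpositive, and $q(p')-q(p)\le\tau$.
- If $x<w$, take the representative from step 4. Then $0\le\Delta<w$, so $y'$ is feasible. The last term of (5) is at most $3w\Delta$, and $q(p')-q(p)\le\tau-3w\Delta$.

In both cases the increase is at most $\tau=(\beta\delta+\delta^2)W^2$. The minimality of $W$ gives $W^2\le mV+4mQ(p)$. □

**Lemma 4.** Let $\eta=(\beta\epsilon+\epsilon^2)V$. Suppose that the instance is feasible and that every feasible $y$ with $\mathcal C(y)\le\mathcal C^*+\eta$ has $Q(y)\le mV$. Then Merge_Search$(V,\epsilon)$ returns a feasible choice of cost at most $\mathcal C^*+\eta$.

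*Proof.* A *round* is one iteration of step 3, the whole of step 4, or one iteration of step 5. The parameters $\delta$ of the rounds sum to at most $\epsilon/5$. Therefore $5V\sum(\beta\delta+\delta^2)\le\eta$.

We maintain a feasible choice $y$ with two properties. Its restriction to the words of each list belongs to that list, and

$$\mathcal C(y)\le\mathcal C^*+5V\sum_{\text{completed rounds}}(\beta\delta+\delta^2).$$

Initially an optimal choice will do. Extending or concatenating lists preserves both properties with the same $y$.

Before the trimming of a round, $\mathcal C(y)\le\mathcal C^*+\eta$, so $Q(y)\le mV$. Thus Lemma 3 applies to every restriction of $y$. Apply it in turn to each list being trimmed. The lists cover disjoint sets of words, so one replacement leaves the other restrictions unchanged. There are at most $m$ lists, and the values $Q(p)$ of the restrictions sum to at most $mV$. Hence $F$ grows by at most $5(\beta\delta+\delta^2)m^2V$, as required.

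After the last round, $y$ itself belongs to the final list. □

*Proof of Theorem 3.* (a) Let $g$ be the output of Level_Search. Run Merge_Search$(\Lambda\sigma^2,\epsilon/\Lambda)$ and return the better result. Since $\Lambda\ge1$, the value $\eta$ of Lemma 4 for this run is at most $(\beta\epsilon+\epsilon^2)\sigma^2$. If $\mathcal C(g)\le\mathcal C^*+\eta$, we are done.

Otherwise, by Theorem 2, every feasible $y$ with $\mathcal C(y)\le\mathcal C^*+\eta$ satisfies

$$\beta^2Q(y)/m\le\mathcal C(y)<\mathcal C(g)\le(\beta^2/4+1/m^2)\sigma^2.$$

The growth bound also gives $|y_i|\le h\sigma$. Together these imply $Q(y)\le m\Lambda\sigma^2$, so Lemma 4 applies.

(b) Let $D$ be the minimum of $\max_i|y_i|$ over feasible choices. If $D=0$, the zero vector is an optimal choice. Otherwise

$$\beta^2D^2/m\le\mathcal C^*\le D^2.$$

Run Merge_Search$(V,\beta\epsilon/8)$ for every $V=2^jD^2/m\le4D^2/\beta^2$ with integer $j\ge0$, and return the best result. One of these values satisfies $2\mathcal C^*\le\beta^2V\le4\mathcal C^*$. For that run,

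$$\eta=(\epsilon/8+\epsilon^2/64)\beta^2V\le\epsilon\,\mathcal C^*.$$

A choice of cost at most $\mathcal C^*+\eta$ then has $Q(y)\le2m\mathcal C^*/\beta^2\le mV$. Lemma 4 completes the proof. □

### 4.3 Complexity Analysis

**Level_Search.** We implement the search of Lemma 2. The midpoints of each word that remain in $(l,r)$ form a contiguous sorted range. Take the median of each nonempty range, weight it by the size of the range, and test the weighted median of these values. An unsuccessful test removes at least a quarter of the $N$ remaining midpoints.

Words with empty ranges contribute a constant to $S^\pm$, which we keep as a running total. With linear-time selection and one binary search per nonempty range, a test costs $O(\min\{m,N\}\log2h)$. After $O(\log2h)$ tests we have $N\le m$, and the costs then fall geometrically. Steps 2–4 take $O(m)$ operations. The total is $O(m\log^22h)$.

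**Merge_Search.** Store a partial choice as its values $S$ and $Q$, with pointers to its parts. Using arrays, Trim takes $\tilde O(|\mathcal L|+1/\delta)$ operations. Put $E=1/\epsilon$. Lists have $\tilde O(\ell E)$ members in step 3, where the first word of a block extends a list of size one. Trimmed lists have $\tilde O(E)$ members afterwards. The total is

$$\tilde O\Big(mh+mE+m(\ell-1)hE+(\lceil m/\ell\rceil-1)E^2\Big).$$

Let $Z=\min\{mh,\sqrt{hE},E\}\ge1$. If $\ell\ge2$, then $h<E$ and $\ell-1<\sqrt{E/h}$. Hence $(\ell-1)h\le Z$ in all cases. The last term vanishes if $\ell=m$. Otherwise $E/\ell\le\sqrt{hE}\le\ell h\le mh$ and $E/\ell\le E$, so that term is at most $mEZ$. The total is thus $\tilde O(\mathcal R(E))$.

Part (a) of Theorem 3 uses one run, and part (b) uses $O(\log(2m/\beta))$ runs. To find $D$, binary search over the absolute deviations. A value is tested by taking the largest option in $[-D,D]$ for each word, and rejected if some word has none or the sum is negative. This costs $\tilde O(mh)$.

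When $m\ge1/\epsilon$, Level_Search alone is $\epsilon$-accurate. So for fixed $\alpha<1$, part (a) needs only $\tilde O(mh+\sqrt h\,\epsilon^{-5/2})$ operations.

**Bit complexity.** Suppose that entropies are logarithms of integer volumes, $t\ge2$ is an integer, and the other parameters are rational. An infeasible choice has $S\le\log(1-1/t)<-1/t$. So rounding every deviation upward to a rational, by at most $\xi<1/(mt)$, leaves the feasible set unchanged. It raises the growth bound by at most $\xi$. It changes $\sqrt{\mathcal C}$ by at most $\xi$, since $\sqrt{\mathcal C}$ is a seminorm bounded by the maximum norm.

A nonzero deviation $\frac1m\log(v^m/t)$ has absolute value at least $1/(mt)$. So in part (b), either every $Y_i$ contains zero, which can be tested exactly, or $\mathcal C^*\ge\beta^2/(m^3t^2)$. In both parts, polynomially many bits therefore suffice after halving $\epsilon$.

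In Trim, $\beta$ and $\sqrt{mV}$ may be replaced by rational upper bounds within a factor of two, provided each $\delta$ is divided by eight. Hence part (a), and part (b) for fixed $\alpha<1$, run in time polynomial in the input length and $1/\epsilon$.

## 5 Conclusion

For independent words, the error $\sigma^2$ of [1] can be replaced by $\sigma^2/m$ at almost no extra cost, and by any fraction of $\sigma^2$ in fully polynomial time. Assuming P ≠ NP and volumes in binary, uniform t-PAT with a fixed rational weight has a fully polynomial $(1+\epsilon)$-approximation exactly when $\alpha<1$. It has no exact polynomial-time algorithm for any such weight.

Our results concern the cost (1), and we have not measured their effect on readability. We also leave open the best dependence on $m$ and the case of correlated words, where entropies no longer add.

## References

[1] B. Anandan, C. Clifton, W. Jiang, M. Murugesan, P. Pastrana-Camacho, and L. Si. t-Plausibility: Generalizing words to desensitize text. *Transactions on Data Privacy*, 5:505–534, 2012.

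[2] W. Jiang, M. Murugesan, C. Clifton, and L. Si. t-Plausibility: Semantic preserving text sanitization. In *IEEE International Conference on Privacy, Security, Risk and Trust*, 2009.

[3] D. Sánchez and M. Batet. C-sanitized: A privacy model for document redaction and sanitization. *Journal of the Association for Information Science and Technology*, 67(1):148–163, 2016.

[4] E. L. Lawler. Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research*, 4(4):339–356, 1979.

[5] K. Bringmann, N. Fischer, and V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.

[6] T. M. Chan. Approximation schemes for 0-1 knapsack. In *Symposium on Simplicity in Algorithms*, 2018.

[7] L. Chen, J. Lian, Y. Mao, and G. Zhang. A nearly quadratic-time FPTAS for knapsack, arXiv:2308.07821, 2023; and From convolution to knapsack approximation, arXiv:2611.22809, 2026.

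[8] X. Mao. (1−ε)-approximation of knapsack in nearly quadratic time. arXiv:2308.07004, 2023.

[9] A. Antoniadis, C.-C. Huang, S. Ott, and J. Verschae. How to pack your items when you have to buy your knapsack. In *Mathematical Foundations of Computer Science*, 2013.

[10] H. Kellerer and V. Strusevich. Fast approximation schemes for Boolean programming and scheduling problems related to positive convex half-product. *European Journal of Operational Research*, 228(1), 2013.

[11] M. E. Dyer. An O(n) algorithm for the multiple-choice knapsack linear program. *Mathematical Programming*, 29:57–63, 1984.

[12] E. Zemel. An O(n) algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18(3):123–128, 1984.

[13] D. B. Johnson and T. Mizoguchi. Selecting the Kth element in X+Y and X₁+X₂+⋯+Xₘ. *SIAM Journal on Computing*, 7(2):147–153, 1978.

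[14] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66(2):349–370, 2003.

[15] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. arXiv:1704.04546, 2017.

[16] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[17] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
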